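\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\title{A Converse Small Gain Theorem for Almost Sure Consensus in Large Undirected Networks With Independent, Reciprocal Multiplicative Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks on which connected undirected networks relative-state-dependent measurement noises allow a negative, or an arbitrarily large, scalar control gain $k$ to achieve almost sure (a.s.) consensus. For independent noises with a common linear intensity $\sigma$, we prove that on every graph with $N\geq36$ nodes a.s. consensus requires $0<k\sigma^2<36N/(N-36)$. Every other nonzero gain makes the disagreement grow exponentially with probability one. Hence negative gains work on only finitely many graphs. With other constants, the theorem holds for nonlinear intensities that are reciprocal (equal in norm at the two ends of each link) and obey two-sided linear bounds. For a common linear intensity, two families are classified exactly. With independent noises, a regular graph admits a negative consensus gain if and only if $N\leq3$. With one noise shared by the two ends of each link, a complete graph admits one if and only if $N\leq5$, which disproves a sufficient condition stated in the literature.
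\end{abstract}

\begin{IEEEkeywords}
Multi-agent system; Almost sure consensus; Multiplicative noises; Lyapunov exponent; Stabilization by noise.
\end{IEEEkeywords}

\section{INTRODUCTION}

The choice of the control gain in a noisy multi-agent network depends on how the noises enter the measurements. Additive noises have to be averaged out by a vanishing gain (\cite{HM}, \cite{LZ}). If the noise intensity is $\sigma$ times the relative state, a constant gain $k$ is enough. Ni and Li \cite{NL} and Li, Wu and Zhang \cite{LWZ} showed that
\begin{equation}\label{small}
0<k\sigma^2<\frac{N}{N-1}
\end{equation}
gives mean square (m.s.) and almost sure (a.s.) consensus on every connected undirected graph with $N$ nodes. By \cite{LWZ}, this condition is also necessary for m.s. consensus. Zong, Li and Zhang extended the theory to compound noises \cite{ZLZ1} and time-delays \cite{ZLZ2}. Allegra {\it et al.} \cite{ABMS} computed second moment thresholds on lattices.

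Necessary conditions for a.s. consensus are harder to obtain, because multiplicative noises can stabilize sample paths while moments diverge. Two agents reach a.s. consensus under every positive gain, and even under every negative gain with $|k|\sigma^2>2$ (\cite{LWZ}). For symmetric noises, it is stated in \cite{LWZ} that $k+k^2\sigma^2/2>0$ suffices on every connected graph. Russo and Shorten \cite{RS} showed that one strong noise common to all links synchronizes a complete graph of any size. These statements suggest that (\ref{small}) is a restriction peculiar to the m.s. criterion. We know of no earlier result that excludes all negative gains, or all large gains, for a.s. consensus on general graphs.

In this note, we show that with independent noises, consensus by such gains is a phenomenon of small networks. For a common linear intensity and every connected undirected graph with $N\geq36$, however sparse, a.s. consensus requires $0<k\sigma^2<36N/(N-36)$. With other constants, this converse of (\ref{small}) holds for nonlinear intensities that have equal norms at the two ends of each link and are bounded above and below by positive multiples of the relative distance. For a common linear intensity, we also find the exact critical size in two families. Negative gains work on regular graphs with independent noises exactly up to three agents, and on complete graphs with symmetric noises exactly up to five. In particular, $k+k^2\sigma^2/2>0$ is not a sufficient condition.

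The proofs use logarithmic Lyapunov functions and the diffusion induced on the unit sphere, following Khasminskii \cite{Kh}. We also borrow orthonormal representations of graphs from Lov\'asz \cite{Lo}, and a Fisher information identity of the kind used by Bedrossian, Blumenthal and Punshon-Smith \cite{BBP}. The main new ingredients are a quartic correction of the logarithm and an inequality for connected graphs that controls it.

Throughout, $\mathbf{1}$ is the all-ones vector, $e_i$ is the $i$th coordinate vector, $I_n$ is the identity matrix, $\otimes$ is the Kronecker product, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. The gradient and the Hessian with respect to the state of agent $i$ are $\nabla_i$ and $\nabla_i^2$. For scalar states we write $\partial_i$ for $\nabla_i$.

\section{PROBLEM FORMULATION}

We use the model of \cite{LWZ} with a scalar gain $k\in\mathbb{R}$. The graph $\mathcal{G}$ is always connected and undirected, with nodes $1,\dots,N$, $N\geq2$, edge set $\mathcal{E}$, neighbor sets $N_i$ and Laplacian matrix $\mathcal{L}$. Agent $i$ has the state $x_i\in\mathbb{R}^n$. It measures $x_j-x_i$, $j\in N_i$, with a white noise of intensity $f_{ji}(x_j-x_i)$, and feeds back $k$ times the sum of its measurements. The closed-loop system is the It\^o equation
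\begin{equation}\label{loop}
dx_i=k\sum_{j\in N_i}\big[(x_j-x_i)dt+f_{ji}(x_j-x_i)dw_{ji}\big].
\end{equation}

\begin{assumption}\label{A1}
The functions $f_{ji}:\mathbb{R}^n\to\mathbb{R}^n$ are locally Lipschitz. There are constants $0\leq\underline{\sigma}\leq\overline{\sigma}$ such that, for all $\{i,j\}\in\mathcal{E}$ and $z\in\mathbb{R}^n$,
\[
\underline{\sigma}\|z\|\leq\|f_{ji}(z)\|=\|f_{ij}(-z)\|\leq\overline{\sigma}\|z\|.
\]
\end{assumption}

\begin{assumption}\label{A2}
The processes $w_{ji}$, $i=1,\dots,N$, $j\in N_i$, are independent standard scalar Brownian motions.
\end{assumption}

\begin{remark}{\rm
We call the equality in Assumption \ref{A1} reciprocity. It says that a link is equally noisy in its two directions. It holds for $f_{ji}(z)=\sigma_{ji}z$, and for the scalar intensities $\sigma_{ji}|z|$ of \cite{NL}, whenever $\sigma_{ji}=\sigma_{ij}$.}
\end{remark}

Let $\delta_i=x_i-\frac1N\sum_jx_j$, and stack the $x_i$ and the $\delta_i$ into vectors $x$ and $\delta$. We write $\sum_{\mathcal{E}}$ for a sum over the edges $\{i,j\}$, each counted once. If $\lambda_2(\mathcal{L})$ is the smallest positive eigenvalue of $\mathcal{L}$, then
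\begin{equation}\label{gap}
\sum\nolimits_{\mathcal{E}}\|x_i-x_j\|^2\geq\lambda_2(\mathcal{L})\|\delta\|^2.
\end{equation}
We say that $k$ {\it achieves a.s. consensus} if $\delta(t)\to0$ a.s. for every $x(0)$. This is the weak notion of \cite{ZLZ2}, so our necessary conditions apply to the stronger notions as well. Whenever we prove consensus, $\delta$ decays exponentially. The average of the states is then a martingale with finite total quadratic variation, so the states also converge to a common limit.

We study two questions. (i) On which graphs does some negative gain achieve a.s. consensus? (ii) Does a.s. consensus impose an upper bound on the gain that is independent of the topology?

\section{NECESSARY CONDITIONS FOR ALMOST SURE CONSENSUS}

For $\underline{\sigma}>0$, denote
\[
\rho=\overline{\sigma}^2/\underline{\sigma}^2,\qquad N_0=24\rho+12,\qquad \gamma=\frac{1}{12\rho+2},
\]
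\[
\theta(k)=\frac{\gamma}{2}\Big(1-\frac{N_0}{N}\Big)k^2\underline{\sigma}^2-k-3\gamma|k|.
\]
The theorems are proved in the Appendix.

\begin{theorem}\label{main}{\bf Converse small consensus gain theorem:}
Let Assumptions \ref{A1} and \ref{A2} hold with $\underline{\sigma}>0$, and let $N\geq N_0$. Then $k$ achieves a.s. consensus only if
\begin{equation}\label{conv}
0<k<\frac{N_0N}{(N-N_0)\underline{\sigma}^2},
\end{equation}
where the upper bound is $+\infty$ for $N=N_0$. More precisely, if $k\neq0$ violates (\ref{conv}) and $\delta(0)\neq0$, then
\begin{equation}\label{rate}
\liminf_{t\to\infty}\frac{\log\|\delta(t)\|}{t}\geq\theta(k)\lambda_2(\mathcal{L})>0\quad a.s.
\end{equation}
\end{theorem}

\begin{remark}{\rm
By \cite[Theorem III.2]{LWZ}, $0<k<N/[(N-1)\overline{\sigma}^2]$ is sufficient for a.s. consensus. Let $\underline{\sigma}=\overline{\sigma}=\sigma$ and $N\geq72$. Then on every connected graph, $0<k\sigma^2\leq1$ is sufficient and $0<k\sigma^2<72$ is necessary. For $k<0$, the rate in (\ref{rate}) is at least $\frac{11}{14}|k|\lambda_2(\mathcal{L})$, however strong the noises are. The constants have not been optimized.}
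\end{remark}

\begin{remark}{\rm
The mechanism is as follows. By independence and reciprocity, the two noises of a link move the state isotropically in a plane, and the logarithm of the Euclidean norm is subharmonic on every plane. Subtracting the average spoils this property by a term of order $1/N$. The loss matters only when one or two agents carry almost all of the disagreement. A quartic correction compensates for it in the case of one agent. In the case of two, connectivity provides a link that passes disagreement to a third agent.}
\end{remark}

On some graphs the loss can be avoided altogether. Then neither a large $N$ nor a positive $\underline{\sigma}$ is needed.

\begin{theorem}\label{orth}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $k<0$. Suppose that a symmetric positive semidefinite matrix $M=[m_{ij}]$ satisfies $M\mathbf{1}=0$, $M\mathcal{L}=\mathcal{L}M$, $m_{ii}=1$ for all $i$, and $m_{ij}=0$ for all $\{i,j\}\in\mathcal{E}$. If $(M\otimes I_n)x(0)\neq0$, then
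\[
\limsup_{t\to\infty}\frac{\log\|\delta(t)\|}{t}\geq|k|\lambda_2(\mathcal{L})\quad a.s.
\]
\end{theorem}

\begin{corollary}\label{reg}
Under Assumptions \ref{A1} and \ref{A2}, no negative gain achieves a.s. consensus if $\mathcal{G}$ is regular and not complete. The same holds if some automorphism of $\mathcal{G}$ moves every node to a node at distance at least two.
\end{corollary}

\textbf{Proof}: If $\mathcal{G}$ is $d$-regular, take for $M$ the Laplacian $NI_N-\mathbf{1}\mathbf{1}^T-\mathcal{L}$ of the complementary graph, divided by $N-1-d$. In the second case, take $M=I_N-(\Pi+\Pi^T)/2$, where $\Pi$ is the permutation matrix of the automorphism. Then apply Theorem \ref{orth}. \qed

\begin{remark}{\rm
The matrix $M$ is the Gram matrix of unit vectors that sum to zero and are orthogonal along the edges. They form an orthonormal representation of the complementary graph in the sense of \cite{Lo}. The simplest example places $e_1,e_2,-e_1,-e_2$ on a cycle of four nodes.}
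\end{remark}

\begin{remark}{\rm
Theorem \ref{main} fails for digraphs. Let agent $i+1$ measure only agent $i$, with the intensity $\sigma z$. The differences $x_{i+1}-x_i$ obey a triangular linear system whose diagonal equations all have the Lyapunov exponent $-(k+k^2\sigma^2/2)$. For independent, identically distributed invertible triangular matrices with finite logarithmic moments, the top exponent of the product is the largest diagonal exponent (\cite{FK}). So $k\sigma^2<-2$ achieves a.s. consensus on directed paths of every length.}
\end{remark}

\section{HOMOGENEOUS LINEAR NOISE INTENSITY}

In this section, $f_{ji}(z)=\sigma z$ on all links, with $\sigma>0$. Thus $N_0=36$. We first treat complete graphs, which Corollary \ref{reg} leaves out. For them we can also handle the symmetric measurement model of \cite{LWZ}.

\begin{assumption}\label{A3}
On every edge $w_{ji}=w_{ij}$, and the processes of distinct edges are independent standard scalar Brownian motions.
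\end{assumption}

\begin{theorem}\label{complete}
Let $\mathcal{G}$ be complete and $f_{ji}(z)=\sigma z$. Set $\chi=0$ under Assumption \ref{A2} and $\chi=1$ under Assumption \ref{A3}. There is a constant $c_N$, depending only on $N$, such that in both cases, for all $k$ and all $\delta(0)\neq0$,
\begin{equation}\label{exact}
\lim_{t\to\infty}\frac{\log\|\delta(t)\|}{t}=-Nk+(c_N-\chi)k^2\sigma^2\quad a.s.
\end{equation}
Moreover, $c_2=-1$, $c_3=-1/2$, and
\begin{equation}\label{cN}
\frac{N-4}{2}\leq c_N<\frac{N^2-4N+1}{N+1},\qquad N\geq4.
\end{equation}
\end{theorem}

\begin{corollary}\label{class}
Let Assumption \ref{A2} hold and $f_{ji}(z)=\sigma z$. If $N\leq3$, every gain with $|k|$ large enough achieves a.s. consensus. If $N\geq36$, or if $\mathcal{G}$ is regular and $N\geq4$, no negative gain does. Hence negative gains work on only finitely many graphs, and the regular ones among them are exactly the single edge and the triangle.
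\end{corollary}

\textbf{Proof}: For $N\leq3$, the graph is complete or is the path with three nodes. These cases follow from Theorem \ref{complete} and Lemma \ref{path}. The case $N\geq36$ is Theorem \ref{main}. A regular graph with $N\geq4$ is covered by Corollary \ref{reg} unless it is complete, and then (\ref{exact}) applies with $c_N\geq0$. \qed

\begin{corollary}\label{sym}
Let Assumption \ref{A3} hold, $f_{ji}(z)=\sigma z$, and let $\mathcal{G}$ be complete. Some negative gain achieves a.s. consensus if and only if $N\leq5$. If $N\geq7$, no gain with $k\sigma^2>2N/(N-6)$ achieves it.
\end{corollary}

\textbf{Proof}: By Theorem \ref{complete}, $c_N<1$ for $N\leq5$, and $c_N-1\geq(N-6)/2\geq0$ for $N\geq6$. Now use (\ref{exact}). \qed

\begin{remark}{\rm
Under Assumption \ref{A3}, \cite[Corollary IV.2]{LWZ} states that $k+k^2\sigma^2/2>0$ gives a.s. consensus on every connected graph. The complete graph with $N=4$ and $k\sigma^2=-3$ is a counterexample, since the limit (\ref{exact}) is then at least $3/\sigma^2$. Corollary \ref{sym} also gives counterexamples with positive gains. The argument in \cite{LWZ} writes the solution as a single matrix exponential (Lemma A.5 there), but the coefficient matrices of two edges with a common node do not commute. The m.s. results of \cite{LWZ} do not use that formula.}
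\end{remark}

\section{CONCLUDING REMARKS}

In this note, necessary conditions on the control gain have been obtained for a.s. consensus on connected undirected graphs. For independent, reciprocal noises with two-sided linear intensity bounds, every sufficiently large network needs a positive gain below a bound that does not depend on its topology. For a common linear intensity, negative gains cease to work at four agents on regular graphs with independent noises, and at six agents on complete graphs with symmetric noises.

Two cases are not settled here. With independent noises and a common linear intensity, we conjecture that no negative gain works on any graph with $N\geq4$. Apart from those in Corollary \ref{reg}, the irregular graphs with $4\leq N\leq35$ remain open. With symmetric noises, we do not know whether a result like Theorem \ref{main} holds on all large graphs.

\section*{Appendix}
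\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $\mathcal{A}$ be the generator of (\ref{loop}). Under Assumption \ref{A2},
\begin{align}
\mathcal{A}V={}&-k\sum\nolimits_{\mathcal{E}}\langle\nabla_iV-\nabla_jV,\,x_i-x_j\rangle\nonumber\\
&+\frac{k^2}{2}\sum\nolimits_{\mathcal{E}}\big[f_{ji}^T(\nabla_i^2V)f_{ji}+f_{ij}^T(\nabla_j^2V)f_{ij}\big],\label{gen}
\end{align}
where $f_{ji}$ is evaluated at $x_j-x_i$. If $n=1$ and $f_{ji}(z)=\sigma z$, the second line is $k^2\sigma^2\mathcal{B}V$, where
\[
\mathcal{B}=\frac12\sum_iq_i\partial_i^2,\qquad q_i=\sum_{j\in N_i}(x_i-x_j)^2.
\]
For $f_{ji}(z)=\sigma z$, all $n$ components of the states obey the same scalar equation, so in that case we may assume $n=1$.

\begin{lemma}\label{lln}
Let Assumption \ref{A1} and one of Assumptions \ref{A2} and \ref{A3} hold. Let $V=\log\|\delta\|+h(\delta/\|\delta\|)$ with $h$ smooth. If $\delta(0)\neq0$, then a.s. $\delta(t)$ never vanishes and
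\[
\lim_{t\to\infty}\frac1t\Big[\log\|\delta(t)\|-\int_0^t\mathcal{A}V(x(\tau))d\tau\Big]=0.
\]
\end{lemma}

\textbf{Proof}: The coefficients of (\ref{loop}) are $O(\|\delta\|)$, and the derivatives of $V$ of order $m=1,2$ are $O(\|\delta\|^{-m})$. Until $\delta$ vanishes, the It\^o formula therefore gives $V(x(t))=V(x(0))+\int_0^t\mathcal{A}Vd\tau+Y(t)$, where $\mathcal{A}V$ is bounded and $Y$ is a continuous local martingale with quadratic variation $O(t)$. The right side cannot tend to $-\infty$ in finite time, so $\delta$ never vanishes. Finally, $h$ is bounded, and $Y(t)/t\to0$ by the strong law for martingales. \qed

\begin{lemma}\label{graph}
Let $\mathcal{G}$ be connected with $N\geq3$. Let $y_1,\dots,y_N\in\mathbb{R}^n$, $p_i=\|y_i\|^2$, $\sum_ip_i=1$ and $r_{ij}=1-p_i-p_j$. Then
\[
\sum\nolimits_{\mathcal{E}}\|y_i-y_j\|^2(3r_{ij}-p_ip_j)\geq0.
\]
\end{lemma}

\textbf{Proof}: If some $l\notin\{i,j\}$ has $p_l\geq\min\{p_i,p_j\}$, then $p_ip_j\leq p_l\leq r_{ij}$, and the term of $\{i,j\}$ is nonnegative. At most one edge has no such $l$. If there is no exceptional edge, we are done. Otherwise, by connectivity, we can number the nodes so that the exceptional edge is $\{1,2\}$ and $\{2,3\}\in\mathcal{E}$.

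Let $a=\|y_1\|$, $b=\|y_2\|$ and $c=\|y_3\|$. Then $c<b$, $r_{12}\geq c^2$ and $r_{23}\geq a^2$. If $3c^2\geq a^2b^2$, the term of $\{1,2\}$ is nonnegative too. If $3c^2<a^2b^2$, then $p_2p_3\leq a^2/3$, and by the triangle inequality the terms of $\{1,2\}$ and $\{2,3\}$ add up to at least
\begin{equation}\label{two}
(a+b)^2(3c^2-a^2b^2)+\tfrac83a^2(b-c)^2.
\end{equation}
Write $ab(a+b)=a\cdot(a+b)c+(a+b)\cdot a(b-c)$. Since $a^2+(a+b)^2\leq\frac83(a^2+b^2)\leq\frac83$, the Cauchy--Schwarz inequality gives
\[
a^2b^2(a+b)^2\leq\tfrac83\big[(a+b)^2c^2+a^2(b-c)^2\big].
\]
So (\ref{two}) is nonnegative. \qed

From now on, $\nu=1/N$ and $s=\sum_l\|\delta_l\|^4/\|\delta\|^4$.

\begin{lemma}\label{der}
Let $\|\delta\|=1$ and let $v\in\mathbb{R}^n$ be a unit vector. Put $p_l=\|\delta_l\|^2$, $b_l=\langle\delta_l,v\rangle$ and $m=\sum_lp_lb_l$. The derivatives at $x$ in the direction $e_i\otimes v$ are
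\begin{align*}
(\log\|\delta\|)'&=b_i,\qquad(\log\|\delta\|)''=1-\nu-2b_i^2,\\
s'/4&=p_ib_i-\nu m-sb_i,\\
s''/4&=(1-2\nu)(p_i+2b_i^2)+\nu^2\sum\nolimits_l(p_l+2b_l^2)\\
&\quad-8b_i(p_ib_i-\nu m)-(1-\nu)s+6sb_i^2.
\end{align*}
\end{lemma}

\textbf{Proof}: In this direction, $\delta_i'=(1-\nu)v$ and $\delta_l'=-\nu v$ for $l\neq i$. Let $P=\|\delta\|^2$ and $Q=\sum_l\|\delta_l\|^4$. Then $P'=2b_i$, $P''=2(1-\nu)$, $Q'=4(p_ib_i-\nu m)$ and $Q''=4(1-2\nu)(p_i+2b_i^2)+4\nu^2\sum_l(p_l+2b_l^2)$. At $P=1$, we have $s'=Q'-2sP'$ and $s''=Q''-4Q'P'-2sP''+6s(P')^2$. The formulas follow. \qed

\begin{lemma}\label{path}
Let $\mathcal{G}$ be the path with three nodes, let $f_{ji}(z)=\sigma z$ with $\sigma>0$, and let Assumption \ref{A2} hold. If $|k|$ is large enough, then a.s. $\delta(t)\to0$ exponentially fast.
\end{lemma}

\textbf{Proof}: Let node $2$ be the center. Put $u=x_1-x_3$, $v=x_1-2x_2+x_3$, $F=5u^2+v^2$ and $g=uv/F$. Then $q_1=(u+v)^2/4$, $q_3=(u-v)^2/4$ and $q_2=q_1+q_3$. Differentiation gives
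\begin{align*}
F^2\mathcal{B}(\tfrac12\log F)&=(\tfrac52F-2v^2)(u^2+v^2)-\tfrac12F^2-18u^2v^2\\
&=-10u^2v^2.
\end{align*}
So $\mathcal{B}(\frac12\log F)=-10g^2$. Where $g=0$, we have $\mathcal{B}(g^2)\geq q_1(\partial_1g)^2=(u+v)^4/(4F^2)>0$. These functions depend only on $\delta/\|\delta\|$, which ranges over a circle. By compactness, there are $\epsilon,c>0$ such that $V=\frac12\log F-\epsilon g^2$ satisfies $\mathcal{B}V\leq-c$. Hence $\mathcal{A}V\leq C|k|-ck^2\sigma^2$ for a constant $C$, and Lemma \ref{lln} applies. \qed

\textbf{Proof of Theorem \ref{main}}:
The gain $k=0$ does not achieve consensus. For $k\neq0$, take
\[
V=\log\|\delta\|-\gamma s/4.
\]
We bound (\ref{gen}) from below at a fixed point $x$. Only the relations between norms in Assumption \ref{A1} are used, and these are scale invariant. So we may assume $\|\delta\|=1$.

We begin with the second line of (\ref{gen}). By Lemma \ref{der} and $\sum_l(p_l+2b_l^2)\leq3$, every unit vector $v$ satisfies
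\begin{align*}
v^T(\nabla_i^2V)v\geq{}&1-2b_i^2+\gamma\big[s-p_i+(8p_i-2-6s)b_i^2\big]\\
&-\nu-\gamma\nu\big[s+3\nu+8b_im-2p_i-4b_i^2\big].
\end{align*}
Since $b_i^2\leq p_i$ and $|m|\leq1$, we have $8b_im-2p_i-4b_i^2\leq8b_im-6b_i^2\leq8/3$. Also $s\leq1$ and $3\nu\leq1/3$, so the last bracket is at most $4$. The first line is decreasing in $b_i^2$, because $\gamma\leq1/14$. Replacing $b_i^2$ by $p_i$ there yields
\begin{align}
v^T(\nabla_i^2V)v\geq{}&1-2p_i+\gamma\big[8p_i^2-3p_i+s(1-6p_i)\big]\nonumber\\
&-(1+4\gamma)\nu.\label{one}
\end{align}

Fix an edge $\{i,j\}$, and write $r=r_{ij}=1-p_i-p_j$, $w=p_ip_j$ and $U=p_i^2+p_j^2=(1-r)^2-2w$. The brackets in (\ref{one}) for $i$ and $j$ add up to
\[
H=8U-3(1-r)+2sr-4s(1-r).
\]
Using $0\leq s\leq U+r^2$ and then $4w\leq(1-r)^2$, we get
\begin{align*}
H&\geq4(1+r)U-(1-r)(3+4r^2)\\
&=1-8w-r\big[1+8r(1-r)+8w\big]\\
&\geq1-8w-r(3+4r-6r^2)\ \geq\ 1-8w-4r.
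\end{align*}
The definitions give $2-4\gamma=24\rho\gamma$ and $2+8\gamma=N_0\gamma$. Hence, for all unit vectors $v$ and $\tilde v$,
\begin{align*}
&v^T(\nabla_i^2V)v+\tilde v^T(\nabla_j^2V)\tilde v\\
&\qquad\geq8\gamma(3\rho r_{ij}-p_ip_j)+\gamma(1-N_0/N).
\end{align*}
By reciprocity, the bracket in (\ref{gen}) is at least $\|f_{ji}\|^2$ times the right side. By the bounds in Assumption \ref{A1} and Lemma \ref{graph},
\begin{align*}
&\sum\nolimits_{\mathcal{E}}\|f_{ji}\|^2(3\rho r_{ij}-p_ip_j)\\
&\qquad\geq\overline{\sigma}^2\sum\nolimits_{\mathcal{E}}\|\delta_i-\delta_j\|^2(3r_{ij}-p_ip_j)\geq0.
\end{align*}
As $N\geq N_0$, the second line of (\ref{gen}) is therefore at least $\frac{\gamma}{2}(1-N_0/N)k^2\underline{\sigma}^2\sum_{\mathcal{E}}\|\delta_i-\delta_j\|^2$.

For the first line, Lemma \ref{der} gives $\nabla_iV-\nabla_jV=G(\delta_i)-G(\delta_j)$, where $G(y)=(1+\gamma s-\gamma\|y\|^2)y$ with $s$ held fixed. On the unit ball, the Jacobian of $G$ is symmetric with eigenvalues in $[1-3\gamma,1+\gamma]$. So the first line is at least $(-k-3\gamma|k|)\sum_{\mathcal{E}}\|\delta_i-\delta_j\|^2$. Altogether,
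\[
\mathcal{A}V\geq\theta(k)\sum\nolimits_{\mathcal{E}}\|x_i-x_j\|^2/\|\delta\|^2.
\]
If $k<0$, then $\theta(k)\geq(1-3\gamma)|k|>0$. If $k$ is at least the upper bound in (\ref{conv}), then $\theta(k)\geq(N_0\gamma/2-1-3\gamma)k=\gamma k>0$. In both cases, (\ref{gap}) and Lemma \ref{lln} give (\ref{rate}). \qed

\textbf{Proof of Theorem \ref{orth}}:
Let $\langle x,y\rangle_M=x^T(M\otimes I_n)y$, $F=\langle x,x\rangle_M$ and $V=\frac12\log F$. Where $F>0$, a unit vector $v$ gives
\[
v^T(\nabla_i^2V)v=\big(F-2\langle x,e_i\otimes v\rangle_M^2\big)/F^2.
\]
If $\{i,j\}\in\mathcal{E}$ and $v,\tilde v$ are unit vectors, then $e_i\otimes v$ and $e_j\otimes\tilde v$ are orthonormal for $\langle\cdot,\cdot\rangle_M$. By Bessel's inequality and reciprocity, the second line of (\ref{gen}) is nonnegative. The first line equals $|k|x^T(M\mathcal{L}\otimes I_n)x/F$. It is at least $|k|\lambda_2(\mathcal{L})$, because $M$ is positive semidefinite, commutes with $\mathcal{L}$ and annihilates $\mathbf{1}$.

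Let $\tau\leq\infty$ be the first zero of $F(x(t))$. On $[0,\tau)$,
\[
V(x(t))\geq V(x(0))+|k|\lambda_2(\mathcal{L})t+Y(t),
\]
where $Y$ is a continuous local martingale. Such a process is a time-changed Brownian motion (\cite[Chapter V]{RY}), so $\limsup_{t\uparrow\tau}Y(t)>-\infty$ a.s. This rules out $\tau<\infty$, and it gives $\limsup_{t\to\infty}V(x(t))/t\geq|k|\lambda_2(\mathcal{L})$. Since $F\leq\|M\|\|\delta\|^2$, the theorem follows. \qed

\textbf{Proof of Theorem \ref{complete}}:
Let $n=1$ and $k\neq0$. On the complete graph,
\[
\mathcal{A}=-Nk\sum\nolimits_i\delta_i\partial_i+k^2\sigma^2(\mathcal{B}-\chi\mathcal{C}),
\]
where
\[
\mathcal{C}=\sum_{i<j}(x_i-x_j)^2\partial_i\partial_j=\sum_{i,j}(x_i^2-x_ix_j)\partial_i\partial_j.
\]
If $g$ depends only on $\delta$, then $\sum_j\partial_jg=0$, and so $\mathcal{C}g(x)=-\frac{d^2}{dt^2}g(tx)|_{t=1}$. Thus $\mathcal{C}\log\|\delta\|=1$. Both $\mathcal{C}$ and the first-order part of $\mathcal{A}$ annihilate functions of $\delta/\|\delta\|$.

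Let $\mathbb{S}$ be the unit sphere of $\mathbf{1}^{\perp}$. We identify functions on $\mathbb{S}$ with functions of $\delta/\|\delta\|$. On $\mathbb{S}$ we have $q_i=N\delta_i^2+1$. With $S_3=\sum_i\delta_i^3$ and $S_6=\sum_i\delta_i^6$, it follows that
\begin{align*}
\sum\nolimits_iq_i&=2N,&\sum\nolimits_iq_i\delta_i&=NS_3,\\
\sum\nolimits_iq_i\delta_i^2&=Ns+1,&\sum\nolimits_iq_i\delta_i^4&=NS_6+s.
\end{align*}
Lemma \ref{der} then gives
\begin{gather}
\mathcal{A}\log\|\delta\|=-Nk+(N-2-Ns-\chi)k^2\sigma^2,\label{radial}\\
\mathcal{B}s=6+(2N-12)s+12Ns^2-16(NS_6-S_3^2).\label{Bs}
\end{gather}
For $N=2,3$ we have $s\equiv1/2$, and Lemma \ref{lln} proves the claim.

Let $N\geq4$. In both noise models, $\delta/\|\delta\|$ is a diffusion on the compact connected manifold $\mathbb{S}$ with generator $k^2\sigma^2\mathcal{B}$. It is elliptic, since $q_i\geq1$. Such a diffusion has a unique invariant probability, this probability has a smooth positive density $\psi$, and time averages converge a.s. to $\psi$-averages from every starting point (\cite{Kh}). The density depends only on $N$. By (\ref{radial}) and Lemma \ref{lln}, (\ref{exact}) holds with
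\[
c_N=N-2-N\bar s,\qquad\bar s=\int_{\mathbb{S}}s\psi.
\]

For the lower bound, apply Bessel's inequality to the vector $(\delta_i^3)_i$ and the orthonormal pair $\delta$, $\mathbf{1}/\sqrt N$. This gives $S_6\geq s^2+S_3^2/N$. By (\ref{Bs}),
\[
\mathcal{B}s\leq(N+6)(1-2s)-N(1-2s)^2.
\]
Invariance gives $\int_{\mathbb{S}}\psi\mathcal{B}s=0$. Hence $\bar s\leq1/2$, that is, $c_N\geq(N-4)/2$.

For the upper bound, let $g$ be smooth on $\mathbb{S}$. Integrate $\|\delta\|^{1-N}\mathcal{B}g$ by parts over the shell $1\leq\|\delta\|\leq2$ of $\mathbf{1}^{\perp}$, where $\partial_i$ acts as the derivative along $e_i-\nu\mathbf{1}$. The terms on the two boundary spheres cancel by homogeneity. Using $\partial_iq_i=2N\delta_i$ and $\partial_i^2q_i=2(N-1)$, we obtain $\int_{\mathbb{S}}\mathcal{B}g=\int_{\mathbb{S}}gW$, where on $\mathbb{S}$
\begin{align*}
W&=\frac12\sum\nolimits_i\partial_i^2\big(q_i\|\delta\|^{1-N}\big)\\
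&=\frac{N-1}{2}\big[N(N+1)s-3(N-1)\big].
\end{align*}
At $\delta=(e_1-e_2)/\sqrt2$ we have $s=1/2$ and $W>0$. So the uniform measure is not invariant, and $\psi$ is not constant. Expanding the identity $\int_{\mathbb{S}}\psi\mathcal{B}\log\psi=0$, we find
\[
\int_{\mathbb{S}}\psi W=\int_{\mathbb{S}}\mathcal{B}\psi=\frac12\int_{\mathbb{S}}\sum_i\frac{q_i(\partial_i\psi)^2}{\psi}>0.
\]
Thus $N\bar s>3(N-1)/(N+1)$, which is the upper bound in (\ref{cN}). \qed

\begin{thebibliography}{99}

\bibitem{HM} M. Huang and J. H. Manton, ``Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior,'' {\it SIAM J. Control Optim.}, vol. 48, pp. 134--161, 2009.

\bibitem{LZ} T. Li and J.-F. Zhang, ``Mean square average-consensus under measurement noises and fixed topologies: Necessary and sufficient conditions,'' {\it Automatica}, vol. 45, pp. 1929--1936, 2009.

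\bibitem{NL} Y.-H. Ni and X. Li, ``Consensus seeking in multi-agent systems with multiplicative measurement noises,'' {\it Syst. Control Lett.}, vol. 62, pp. 430--437, 2013.

\bibitem{LWZ} T. Li, F. Wu and J.-F. Zhang, ``Multi-agent consensus with relative-state-dependent measurement noises,'' {\it IEEE Trans. Autom. Control}, vol. 59, pp. 2463--2468, 2014. Statements and numbering are quoted from arXiv:1306.5044.

\bibitem{ZLZ1} X. Zong, T. Li and J.-F. Zhang, ``Consensus conditions of continuous-time multi-agent systems with additive and multiplicative measurement noises,'' {\it SIAM J. Control Optim.}, vol. 56, pp. 19--52, 2018.

\bibitem{ZLZ2} X. Zong, T. Li and J.-F. Zhang, ``Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises,'' {\it Automatica}, vol. 99, pp. 412--419, 2019.

\bibitem{ABMS} N. Allegra, B. Bamieh, P. Mitra and C. Sire, ``Phase transitions in distributed control systems with multiplicative noise,'' arXiv:1610.00653, 2016.

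\bibitem{RS} G. Russo and R. Shorten, ``On noise-induced synchronization and consensus,'' arXiv:1602.06467, 2016.

\bibitem{Kh} R. Khasminskii, {\it Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.

\bibitem{Lo} L. Lov\'asz, ``On the Shannon capacity of a graph,'' {\it IEEE Trans. Inf. Theory}, vol. 25, pp. 1--7, 1979.

\bibitem{BBP} J. Bedrossian, A. Blumenthal and S. Punshon-Smith, ``A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations,'' {\it Invent. Math.}, vol. 227, pp. 429--516, 2022.

\bibitem{FK} H. Furstenberg and Y. Kifer, ``Random matrix products and measures on projective spaces,'' {\it Israel J. Math.}, vol. 46, pp. 12--32, 1983.

\bibitem{RY} D. Revuz and M. Yor, {\it Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.

\end{thebibliography}

\end{document}
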